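\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\trans}{^{\scriptscriptstyle\intercal}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
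\numberwithin{equation}{section}

\title{A short error analysis of policy gradient learning for exploratory
linear quadratic mean-field control with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Frikha, Pham and Song on the linear
convergence of model-free policy gradient (PG) for entropy-regularized linear
quadratic (LQ) mean-field control (MFC) in continuous time. We evaluate the exact
value function of a policy along the simulated population. The resulting
telescoping sum controls the errors due to the horizon, the time step and the
number of agents together. Concentration follows from the same sum, because the
simulated cost is made of squares of linear forms. We obtain a wider range of
learning rates, a better contraction factor, and error constants that are
polynomial in the initial cost and independent of the horizon.
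\end{abstract}

\noindent{\bf Key words}: Mean-field control; policy gradient; Lyapunov equation;
zeroth-order optimization; gradient domination; sample complexity.

\tableofcontents

\section{Introduction}

A policy gradient method improves a parametrized feedback by descending the
gradient of its cost. When the dynamics are unknown, this gradient has to be
inferred from the costs observed under random perturbations of the parameter.

In mean-field control, the objective concerns infinitely many cooperating agents,
here in continuous time and over an infinite horizon. A simulator can only run
finitely many agents on a finite time grid. Frikha, Pham and Song
\cite[Theorem 4.1]{FPS} showed that, for the LQ model with common noise and
entropy regularization, PG driven by such a simulator still converges at a linear
rate with high probability.

Their proof passes through four intermediate gradient estimators and bounds five
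errors separately. It uses a smoothing identity, decay estimates for matrix
exponentials, weak error results for Euler schemes, a coupling with independent
particles, sub-Gaussian bounds along trajectories, and two concentration
arguments. Our purpose is to prove the theorem directly.

\paragraph{Our main contributions.}
\begin{itemize}
\item We replace the truncation, time discretization and particle analyses by one
scalar recursion, equation \eqref{eq:key}. We then bound the tails of the
simulated cost by means of expectations that this recursion has already
controlled. One use of Bernstein's inequality finishes the analysis of the
estimator. There is no intermediate estimator and no coupling. Apart from basic
calculus and probability, we only use Lyapunov's stability criterion and two
textbook inequalities, all stated below. No lemma of \cite{FPS}, or of the PG
literature, is assumed.

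\item The result, Theorem \ref{thm:main}, is somewhat stronger than the original.
If $L$ is a Lipschitz constant of the gradient, the learning rate may be as large
as $1/L$, instead of $4/(9L)$. The confidence level is arbitrary, and the numbers
of agents and of samples do not depend on the time grid. Remark \ref{rem:recover}
deduces the statement of \cite{FPS}. Two constants printed there need correction,
as Remark \ref{rem:constants} explains.
\end{itemize}

\paragraph{Related works.}
We know of no proof of this theorem other than that of \cite{FPS}. Its closest
predecessor is the discrete-time result of Carmona, Lauri\`ere and Tan \cite{CLT},
see also \cite[Chapter 6]{CL}, which builds on Fazel et al.\ \cite{FGKM}. We borrow
the block-diagonal notation from \cite{CLT}. Model-based PG for continuous-time
MFC is studied in \cite{WHYW,BHYZ}.

The deterministic part of our argument is known in substance. The comparison
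identity for two feedbacks goes back to Kleinman \cite{Kle}. Smoothness and
gradient domination on level sets, and the first-exit argument that keeps the
iterates there, can be found in \cite{MZSJ,BMM,FP}. We include short proofs of
these facts.

The stochastic part also has precedents. Telescoping an exact value function along
a numerical scheme is the method of Talay and Tubaro \cite{TT}; see \cite{MST} for
long time averages, and \cite{JOZ} for the error caused by sampling actions on a
grid. A geometric truncation bound like ours appears, for noiseless discrete-time
dynamics, in \cite[Lemma 4.1]{LX}. Sub-exponential bounds for quadratic forms are
given in \cite{Zaj}, and such bounds are applied to LQ costs in \cite{CLT,HXY}.
Bounding the bias of a random-direction estimator by Taylor's formula is standard,
see e.g.\ \cite{NS}. What we add is the observation that a single telescoping sum
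gives all the information needed about the population simulator.

\paragraph{Outline.}
Section \ref{sec:problem} describes the model. Section \ref{sec:based} collects the
properties of the exact cost, and Section \ref{sec:free} states the algorithm and
the theorem. Appendices \ref{app:A}, \ref{app:B} and \ref{app:C} contain the
corresponding proofs.

\paragraph{Notations.}
\begin{itemize}
\item We write $P:P'=\tr(P\trans P')$, and $|\cdot|$ for the Euclidean or Frobenius
norm. Symmetric matrices are ordered as quadratic forms, and $\sigma_{\min}$ is the
least eigenvalue. A matrix is \emph{stable} if its eigenvalues have negative real
parts.
\item The letter $C$ stands for a constant that may change from line to line. It
depends only on the \emph{model}, that is, on the dimensions, the coefficients of
\eqref{eq:dyn}--\eqref{eq:cost} and the law of $X_0$. It never depends on the level
$b$ or on the parameters of the algorithm. By $O(x)$ we mean a quantity of norm at
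most $Cx$.
\item For a real random variable $\varphi$ and $p\in\{1,2\}$, we use the norm
$\|\varphi\|_{\psi_p}=\inf\{t>0:\E\exp(|\varphi/t|^p)\le2\}$. A random vector $X$
is \emph{sub-Gaussian} if $\|u\cdot X\|_{\psi_2}<\infty$ for every $u$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

\subsection{Setup and preliminaries}

Let $W$ and $W^0$ be Brownian motions of dimensions $d$ and $d_0$, and let $X_0$ be
a square integrable vector in $\R^d$, the three being independent. Write $\E_0$ for
conditional expectation given the common noise $W^0$. A randomized control with
densities $(p_t)$ on $\R^m$ produces the state
\begin{equation}\label{eq:dyn}
\d X_t=\Big(BX_t+\bar B\,\E_0[X_t]+D\!\int a\,p_t(a)\,\d a\Big)\d t
+\gamma\,\d W_t+\gamma_0\,\d W^0_t .
\end{equation}
With $Z_t=\E_0[X_t]$ and $Y_t=X_t-Z_t$, its cost is
\begin{equation}\label{eq:cost}
J=\E\int_0^\infty e^{-\beta t}\Big(Y_t\trans QY_t+Z_t\trans\hat QZ_t
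+\int\big(a\trans Ra+\lambda\log p_t(a)\big)p_t(a)\,\d a\Big)\d t .
\end{equation}
All coefficients are constant, $\beta,\lambda>0$, and $Q,\hat Q,R$ are positive
definite. Put $\hat B=B+\bar B$. We keep the two standing hypotheses of \cite{FPS},
except that uniqueness is not required in the first.

\begin{Assumption}\label{ass:ric}
There are positive definite matrices $K$ and $\Lambda$ such that
\begin{align*}
-\beta K+KB+B\trans K+Q-KDR^{-1}D\trans K&=0,\\
-\beta\Lambda+\Lambda\hat B+\hat B\trans\Lambda+\hat Q
-\Lambda DR^{-1}D\trans\Lambda&=0 .
\end{align*}
\end{Assumption}

\begin{Assumption}
The matrices $M=\Var(X_0)+\beta^{-1}\gamma\gamma\trans$ and
$\hat M=\E[X_0]\E[X_0]\trans+\beta^{-1}\gamma_0\gamma_0\trans$ are positive definite.
\end{Assumption}

\subsection{Gaussian policies and reparametrization}

For $\Theta=(\theta,\zeta)\in H:=(\R^{m\times d})^2$, let $p^\Theta(y,z,\cdot)$ be
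the density of $\mathcal N(\theta y+\zeta z,\frac\lambda2R^{-1})$. Let $J(\Theta)$
be the cost of the feedback $p_t=p^\Theta(Y_t,Z_t,\cdot)$. If
$a=\theta y+\zeta z+\sqrt{\lambda/2}\,R^{-1/2}\xi$, then
\begin{equation}\label{eq:entropy}
\lambda\log p^\Theta(y,z,a)=\beta\upsilon-\frac\lambda2|\xi|^2,
\qquad\text{where}\quad
\upsilon:=\frac{\lambda}{2\beta}\log\frac{\det R}{(\pi\lambda)^m}.
\end{equation}
We set $\check J=J-\upsilon$. The parameter to be learned is
$\Theta^*=(-R^{-1}D\trans K,\,-R^{-1}D\trans\Lambda)$.

To treat both components at once, we identify $\Theta$ with $\diag(\theta,\zeta)$
and define
\begin{gather*}
\bB=\diag(B,\hat B),\quad \bD=\diag(D,D),\quad
\bQ=\diag(Q,\hat Q),\quad \bR=\diag(R,R),\\
\Pi=\diag\big(\Var(X_0),\E[X_0]\E[X_0]\trans\big),\quad
\Gamma=\diag(\gamma\gamma\trans,\gamma_0\gamma_0\trans),\quad
\bM=\Pi+\Gamma/\beta>0,\\
F_\Theta=\bB+\bD\Theta,\qquad A_\Theta=F_\Theta-\tfrac\beta2I,\qquad
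Q_\Theta=\bQ+\Theta\trans\bR\Theta .
\end{gather*}
Let $\Rc$ be the open set of those $\Theta\in H$ for which $A_\Theta$ is stable. We
recall \emph{Lyapunov's criterion}: if $A\trans P+PA<0$ for some $P>0$, then $A$ is
stable.

For $\Theta\in\Rc$ and $P$ symmetric, the integrals
\[
\Tc_\Theta(P)=\int_0^\infty e^{tA_\Theta\trans}Pe^{tA_\Theta}\,\d t,\qquad
\Tc^*_\Theta(P)=\int_0^\infty e^{tA_\Theta}Pe^{tA_\Theta\trans}\,\d t
\]
are the unique solutions $X$ of $A_\Theta\trans X+XA_\Theta+P=0$ and of
$A_\Theta X+XA_\Theta\trans+P=0$, respectively. These two linear maps preserve the
order and are adjoint to each other. We put
\[
K_\Theta=\Tc_\Theta(Q_\Theta)>0,\qquad \Sigma_\Theta=\Tc^*_\Theta(\bM)>0,\qquad
E_\Theta=\bR\Theta+\bD\trans K_\Theta .
\]
All three matrices are block diagonal.

\begin{Proposition}\label{prop:cost}
Let $\Theta\in\Rc$. Then $\check J(\Theta)=Q_\Theta:\Sigma_\Theta=K_\Theta:\bM$. For
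every $\Theta'=\Theta+\Delta\in H$,
\begin{equation}\label{eq:Phi}
A_{\Theta'}\trans K_\Theta+K_\Theta A_{\Theta'}+Q_{\Theta'}
=\Phi:=\Delta\trans E_\Theta+E_\Theta\trans\Delta+\Delta\trans\bR\Delta ,
\end{equation}
and if $\Theta'\in\Rc$, then
\begin{equation}\label{eq:diff}
K_{\Theta'}-K_\Theta=\Tc_{\Theta'}(\Phi),\qquad
J(\Theta')-J(\Theta)=\Phi:\Sigma_{\Theta'} .
\end{equation}
Moreover, $\Theta^*$ belongs to $\Rc$ and is the only minimizer of $J$ on $\Rc$.
\end{Proposition}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\section{Model-based PG estimates}\label{sec:based}

From now on we fix a level $b>\check J(\Theta^*)$ and write
\[
\ell=1+b,\qquad \Rc(b)=\{\Theta\in\Rc:\check J(\Theta)\le b\},\qquad
f(\Theta)=J(\Theta)-J(\Theta^*).
\]

\subsection{Smoothness and gradient domination}

\begin{Proposition}\label{prop:land}
The cost $J$ is of class $C^1$ on $\Rc$, with
$\nabla J(\Theta)=2E_\Theta\Sigma_\Theta$, and $\Rc(b)$ is closed in $H$. There is a
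constant $C_1$, depending only on the model, such that:
\begin{itemize}
\item[(i)] $|K_\Theta|+|\Sigma_\Theta|+|\Theta|\le C_1\ell$ on $\Rc(2b)$;
\item[(ii)] $\Theta+\Delta\in\Rc(2b)$ whenever $\Theta\in\Rc(b)$, $\Delta\in H$ and
$|\Delta|\le1/(C_1\ell)$;
\item[(iii)] $\nabla J$ is $C_1\ell^3$-Lipschitz on $\Rc(2b)$;
\item[(iv)] $f\le C_1\ell^3|\nabla J|^2$ on $\Rc(b)$.
\end{itemize}
\end{Proposition}
\begin{proof}
See Appendix \ref{app:land}.
\end{proof}

In the sequel, $L$ and $\kappa$ are \emph{any} positive numbers such that
\begin{equation}\label{eq:Lkappa}
|\nabla J(\Theta)-\nabla J(\Theta')|\le L|\Theta-\Theta'|,\qquad
f(\Theta)\le\kappa|\nabla J(\Theta)|^2,\qquad \Theta,\Theta'\in\Rc(b).
\end{equation}
By Proposition \ref{prop:land}, the choice $L=\kappa=C_1\ell^3$ is always possible.

\subsection{Descent with an inexact gradient}

\begin{Proposition}\label{prop:step}
Let $0<\rho\le1/L$ and $0<\varepsilon\le b-\check J(\Theta^*)$. Then
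\begin{equation}\label{eq:q}
q:=1-\frac{\rho(4-\rho L)}{8\kappa}\in[0,1).
\end{equation}
If $\Theta\in\Rc(b)$ and $G\in H$ satisfy
$|G-\nabla J(\Theta)|\le\frac12\sqrt{\varepsilon/\kappa}$, then
\[
\Theta-\rho G\in\Rc(b)\qquad\text{and}\qquad
f(\Theta-\rho G)\le\max\{qf(\Theta),\varepsilon\}.
\]
\end{Proposition}
\begin{proof}
See Appendix \ref{app:step}.
\end{proof}

\section{Model-free PG algorithm}\label{sec:free}

\subsection{Population simulator and gradient estimator}

Fix a horizon $T>0$, a number of steps $n$ and a number of agents $N$. Let $h=T/n$
and $t_l=lh$. The \emph{inputs} of the simulator are copies $X_0^j$ of $X_0$ and
standard Gaussian vectors $\xi_l^j\in\R^m$, $w_l^j\in\R^d$, $w_l^0\in\R^{d_0}$, for
$1\le j\le N$ and $0\le l<n$. They are all independent. Given $\Theta\in H$, the
agents move according to
\begin{equation}\label{eq:sim}
\begin{aligned}
\mu_l&=\frac1N\sum_{j=1}^NX_l^j,\qquad Y_l^j=X_l^j-\mu_l,\qquad
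\alpha_l^j=\theta Y_l^j+\zeta\mu_l+\sqrt{\lambda/2}\,R^{-1/2}\xi_l^j,\\
X_{l+1}^j&=X_l^j+h\big(BX_l^j+\bar B\mu_l+D\alpha_l^j\big)
+\sqrt h\,\gamma w_l^j+\sqrt h\,\gamma_0w_l^0 .
\end{aligned}
\end{equation}
The simulator returns the number
\begin{equation}\label{eq:Jpop}
\Jc(\Theta)=\frac hN\sum_{j=1}^N\sum_{l=0}^{n-1}e^{-\beta t_l}
\Big((Y_l^j)\trans QY_l^j+\mu_l\trans\hat Q\mu_l+(\alpha_l^j)\trans R\alpha_l^j
+\lambda\log p^\Theta(Y_l^j,\mu_l,\alpha_l^j)\Big).
\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (gradient estimate at $\Theta$, with radius $r$ and
$\tilde N$ samples). Independently for $i=1,\dots,\tilde N$:
\begin{itemize}
\item draw $\bU_i=(U_i,V_i)\in H$, with $U_i$ and $V_i$ independent and uniform on
the sphere of radius $r$ in $\R^{m\times d}$;
\item run the simulator at $\Theta+\bU_i$ with fresh inputs, and call the output
$\Jc_i$.
\end{itemize}
Return
\begin{equation}\label{eq:G}
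G(\Theta)=\frac1{\tilde N}\sum_{i=1}^{\tilde N}G_i,\qquad
G_i=\frac{md}{r^2}\,\Jc_i\,\bU_i .
\end{equation}

The model-free PG iteration uses an independent run of Algorithm 1 at each step:
\[
\Theta_{[k+1]}=\Theta_{[k]}-\rho\,G(\Theta_{[k]}),\qquad k\ge0 .
\]

\subsection{Global convergence}

\begin{Theorem}\label{thm:main}
There is a constant $C_*\ge2$, depending only on the model, with the following
property. Let $\Theta_{[0]}\in\Rc(b)$, let $L,\kappa$ satisfy \eqref{eq:Lkappa}, and
let $0<\rho\le1/L$, $0<\varepsilon\le b-\check J(\Theta^*)$ and $0<\delta<1$. Take
\[
\eta=\min\Big\{1,\frac12\sqrt{\frac\varepsilon\kappa}\Big\},\qquad
0<r\le\frac{\eta}{C_*\ell^3},\qquad s=\frac{C_*\ell}{r\eta},
\]
and suppose that
\begin{equation}\label{eq:param}
T\ge C_*\ell\log s,\qquad n\ge\ell^3sT,\qquad N\ge s,\qquad
\tilde N\ge s^2\log\frac{4md}{\delta}.
\end{equation}
If $X_0$ is sub-Gaussian, then for every $k\ge0$, with probability at least
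$1-k\delta$, the iterates $\Theta_{[0]},\dots,\Theta_{[k]}$ lie in $\Rc(b)$ and
\[
J(\Theta_{[k]})-J(\Theta^*)\le
\max\Big\{\Big(1-\frac{\rho(4-\rho L)}{8\kappa}\Big)^k
\big(J(\Theta_{[0]})-J(\Theta^*)\big),\ \varepsilon\Big\}.
\]
If $X_0$ is only square integrable, the same conclusion holds once the lower bound
on $\tilde N$ is replaced by a suitable finite number, independent of $k$.
\end{Theorem}

Appendix \ref{app:C} contains the proof. The upper bound on $\varepsilon$ costs
nothing, since every point of $\Rc(b)$ already achieves any larger accuracy
threshold. For fixed $b$ and $\kappa$ and sub-Gaussian $X_0$, accuracy
$\varepsilon$ is reached in a number of iterations of order $\log(1/\varepsilon)$,
with
\[
r\asymp\varepsilon^{1/2},\quad T\asymp\log(1/\varepsilon),\quad
n\asymp\varepsilon^{-1}\log(1/\varepsilon),\quad N\asymp\varepsilon^{-1},\quad
\tilde N\asymp\varepsilon^{-2}\log(2/\delta).
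\]

\begin{Remark}[The statement of Frikha, Pham and Song]\label{rem:recover}
Theorem 4.1 of \cite{FPS} takes $\rho<4/(9L)$, where $L=\check L(b)$ is a Lipschitz
constant of $\nabla J$ on $\Rc(b)$, and involves a number $\bar\kappa\ge\kappa$. It
asserts that $f(\Theta_{[k]})\le\varepsilon$ with probability at least $1-k\delta$
when $k\ge\log(\varepsilon/f(\Theta_{[0]}))/\log\bar q$, where
\[
\bar q=1-\frac{\rho(4-9\rho L)}{8\bar\kappa},\qquad
\delta=4\big(10\sqrt2\,d\sqrt{\kappa/\varepsilon}\big)^{-d}.
\]
Since $q\le\bar q$, this follows from Theorem \ref{thm:main} with that $\delta$.
(The case $\delta\ge1$ is trivial.)

Our thresholds have the form required there: $1/r$ is polynomial in $b$ and
$1/\eta$; $T$ is logarithmic in $1/(r\eta)$; $n/T$ and $N$ are proportional to
$1/(r\eta)$; and $\tilde N$ is polynomial in $b$, $1/r$ and $1/\eta$. As in the error
estimates of \cite{FPS}, each threshold is evaluated at the parameters actually
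chosen before it. The threshold for $\tilde N$ in \cite[Appendix D.4.4]{FPS} is
built from the $\psi_2$ norm of the initial state, so sub-Gaussianity is implicit
there. It is explicit in \cite[Assumption 2]{CLT}.
\end{Remark}

\begin{Remark}[Two constants]\label{rem:constants}
(a) In \cite[Theorem 4.1]{FPS}, as here, $\kappa$ denotes the constant of the
gradient domination inequality. However, the value given for it in
\cite[Proposition 3.2]{FPS} relies on $\Sigma_\Theta\ge\bM$, which can fail in
continuous time. For example, let $B,\bar B,D$ vanish, and let
$Q,\hat Q,R,M,\hat M$ be identity matrices. Then $\Sigma_\Theta=I/\beta$ and
\[
f(\Theta)=\frac{|\Theta|^2}{\beta}=\frac\beta4\,|\nabla J(\Theta)|^2 ,
\]
whereas the printed value is $\sqrt d/(4\beta)$. In general no constant works on
all of $\Rc$, see \cite[Example 3.1 and Section 3.7]{FP}. One must therefore read
$\kappa$ as a constant valid on $\Rc(b)$. Our theorem allows every such constant.

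(b) The estimator of \cite{FPS} has the factor $d/r^2$ where \eqref{eq:G} has
$md/r^2$. It therefore approximates $\nabla J/m$, and its iteration with rate $\rho$
is exactly ours with rate $\rho/m$. Nothing changes if $m=1$. In general, if
$(L,\kappa_0)$ satisfies \eqref{eq:Lkappa}, so does $(L,\kappa)$ with
$\kappa=m\kappa_0$. Theorem \ref{thm:main}, applied to $\rho/m$ and $\kappa_0$, gives
a contraction factor at most $1-\rho(4-\rho L)/(8\kappa)$. With this $\kappa$, the
conclusion in Remark \ref{rem:recover} thus holds for the algorithm exactly as
printed. A loss of order $m$ is inherent in that normalization. Indeed, in the
example above $\kappa_0=\beta/4$, and an exact gradient step of size $\rho/m$
multiplies $f$ by $(1-2\rho/(m\beta))^2\ge1-\rho/(m\kappa_0)$.
\end{Remark}

\appendix

\section{Proof of Proposition \ref{prop:cost}}\label{app:A}

Let $S_t=(Y_t,Z_t)\in\R^{2d}$. Applying $\E_0$ to \eqref{eq:dyn} and subtracting, we
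get $\d S_t=F_\Theta S_t\,\d t+(\gamma\,\d W_t,\gamma_0\,\d W_t^0)$, with
$\E[S_0S_0\trans]=\Pi$. Hence
\[
\E[S_tS_t\trans]=e^{tF_\Theta}\Pi e^{tF_\Theta\trans}
+\int_0^te^{uF_\Theta}\Gamma e^{uF_\Theta\trans}\d u ,
\]
and Fubini's theorem gives
$\int_0^\infty e^{-\beta t}\E[S_tS_t\trans]\,\d t
=\Tc_\Theta^*(\Pi+\Gamma/\beta)=\Sigma_\Theta$.
By \eqref{eq:entropy} and $\E_0[Y_t]=0$, the running cost in \eqref{eq:cost} has mean
$\E[S_t\trans Q_\Theta S_t]+\beta\upsilon$. So
$\check J(\Theta)=Q_\Theta:\Sigma_\Theta$, which equals $K_\Theta:\bM$ by
adjointness.

To obtain \eqref{eq:Phi}, expand its left side and use
\begin{equation}\label{eq:lyap}
A_\Theta\trans K_\Theta+K_\Theta A_\Theta+Q_\Theta=0 .
\end{equation}
Subtracting \eqref{eq:Phi} from equation \eqref{eq:lyap} written at $\Theta'$ gives
the first identity in \eqref{eq:diff}. Pairing it with $\bM$ gives the second.

Finally, with $\bK=\diag(K,\Lambda)$, Assumption \ref{ass:ric} reads
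$A_{\Theta^*}\trans\bK+\bK A_{\Theta^*}=-Q_{\Theta^*}<0$. Thus $\Theta^*\in\Rc$,
$K_{\Theta^*}=\bK$ and $E_{\Theta^*}=0$. By \eqref{eq:diff},
$J(\Theta')-J(\Theta^*)=(\Delta\trans\bR\Delta):\Sigma_{\Theta'}>0$ whenever
$\Theta'=\Theta^*+\Delta\in\Rc$ and $\Delta\ne0$. \qed

\section{Proofs of the model-based estimates}\label{app:B}

\subsection{Proof of Proposition \ref{prop:land}}\label{app:land}

\noindent\emph{Step 1 (bounds).} On $\Rc(2b)$, the two formulas for $\check J$ give
$\sigma_{\min}(\bM)\tr K_\Theta\le2b$ and $\sigma_{\min}(\bQ)\tr\Sigma_\Theta\le2b$.
Taking the trace of \eqref{eq:lyap}, we then find
\[
\sigma_{\min}(R)|\Theta|^2\le\tr Q_\Theta=-2K_\Theta:A_\Theta\le C\ell(1+|\Theta|).
\]
This proves (i), and also $|A_\Theta|+|E_\Theta|\le C\ell$.

\smallskip
\noindent\emph{Step 2 (perturbations).} Let $\Theta\in\Rc(b)$ and
$\Theta'=\Theta+\Delta$, with $|\Delta|\le1/(C_1\ell)$ and $C_1$ large. Then
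$|\Phi|\le C\ell|\Delta|\le\sigma_{\min}(\bQ)/2$, so that $\Phi\le Q_{\Theta'}/2$. By
\eqref{eq:Phi} and Lyapunov's criterion, $\Theta'\in\Rc$. By \eqref{eq:diff},
$\check J(\Theta')-\check J(\Theta)\le\check J(\Theta')/2$. This proves (ii).

\smallskip
\noindent\emph{Step 3 (smoothness).} Let $\Theta$ and $\Theta'=\Theta+\Delta$ lie in
$\Rc(2b)$. By Step 1, $|\Phi|\le C\ell|\Delta|$. Any symmetric $P$ lies between
$\pm C|P|Q_{\Theta'}$ and between $\pm C|P|\bM$. Order preservation and (i)
therefore give $|\Tc_{\Theta'}(P)|+|\Tc_{\Theta'}^*(P)|\le C\ell|P|$. Subtracting the
Lyapunov equations of $\Sigma_{\Theta'}$ and $\Sigma_\Theta$ shows that
\[
\Sigma_{\Theta'}-\Sigma_\Theta=\Tc_{\Theta'}^*
\big(\bD\Delta\Sigma_\Theta+\Sigma_\Theta\Delta\trans\bD\trans\big).
\]
Together with \eqref{eq:diff}, this yields
$|\Sigma_{\Theta'}-\Sigma_\Theta|+|E_{\Theta'}-E_\Theta|\le C\ell^2|\Delta|$. So
$E_\Theta\Sigma_\Theta$ is $C\ell^3$-Lipschitz on $\Rc(2b)$, and \eqref{eq:diff}
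becomes
\[
J(\Theta')-J(\Theta)=2(E_\Theta\Sigma_\Theta):\Delta+O(\ell^3|\Delta|^2).
\]
In view of (ii), and since $b$ can be taken arbitrarily large, $J$ is $C^1$ on $\Rc$
with the stated gradient, and (iii) holds. A limit of points of $\Rc(b)$ lies in
$\Rc$ by (ii), hence in $\Rc(b)$ by continuity.

\smallskip
\noindent\emph{Step 4 (gradient domination).} Let $\Theta\in\Rc(b)$. Completing the
square gives $\Phi\ge-E_\Theta\trans\bR^{-1}E_\Theta$. So \eqref{eq:diff} with
$\Theta'=\Theta^*$ yields $f(\Theta)\le C\ell|E_\Theta|^2$. If $u$ is a unit
eigenvector of $\Sigma_\Theta$ with eigenvalue $\sigma$, the Lyapunov equation of
$\Sigma_\Theta$ gives
\[
\sigma_{\min}(\bM)\le u\trans\bM u=-2\sigma\,u\trans A_\Theta u\le C\ell\sigma .
\]
Thus $|E_\Theta|=\frac12|\nabla J(\Theta)\Sigma_\Theta^{-1}|\le C\ell|\nabla J(\Theta)|$,
and (iv) follows. \qed

\subsection{Proof of Proposition \ref{prop:step}}\label{app:step}

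Put $g=\nabla J(\Theta)$, $e=G-g$ and $\eta_0=\frac12\sqrt{\varepsilon/\kappa}$. Let
$\tau$ be the largest number in $[0,\rho]$ such that the segment from $\Theta$ to
$\Theta-\tau G$ lies in the closed set $\Rc(b)$. If $\check J(\Theta-\tau G)<b$, then
$\tau=\rho$ by continuity. The Lipschitz bound along the segment gives
\begin{equation}\label{eq:descent}
f(\Theta-\tau G)\le f(\Theta)-\tau\,g:G+\frac{L\tau^2}2|G|^2
=f(\Theta)-\frac\tau2\Big(|g|^2-|e|^2+(1-L\tau)|G|^2\Big).
\end{equation}

Suppose first that $g\ne0$ and $|e|\le|g|/2$. Then $g:G>0$, so $\tau>0$. Since
$|G|\ge|g|/2$, the right side of \eqref{eq:descent} is at most
$f(\Theta)-\tau(4-L\tau)|g|^2/8<f(\Theta)$. Hence $\tau=\rho$, and \eqref{eq:Lkappa}
gives $f(\Theta-\rho G)\le qf(\Theta)$. This case applies with $G=g$ at any point of
the nonempty set $\Rc(b)\setminus\{\Theta^*\}$, where $f>0$ and so $g\neq0$. It
follows that $q\ge0$. This proves \eqref{eq:q}, and implies $\rho\le8\kappa/3$.

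In the remaining case $|g|<2\eta_0$, and \eqref{eq:descent} gives
\[
f(\Theta-\tau G)\le\kappa|g|^2+\frac\tau2\big(\eta_0^2-|g|^2\big).
\]
This is at most $\kappa|g|^2$ if $|g|\ge\eta_0$, and at most
$(\kappa+\rho/2)\eta_0^2$ otherwise. Both bounds are smaller than
$4\kappa\eta_0^2=\varepsilon\le b-\check J(\Theta^*)$. So again $\tau=\rho$, and
$f(\Theta-\rho G)\le\varepsilon$. \qed

\section{Proofs for the model-free algorithm}\label{app:C}

\subsection{Strategy of proof of Theorem \ref{thm:main}}

In view of Proposition \ref{prop:step}, it is enough to show that $G(\Theta)$ is
within $\eta$ of $\nabla J(\Theta)$ with high probability. The simulator enters only
through the following proposition, which is proved in Section \ref{app:sim}.

\begin{Proposition}\label{prop:sim}
There is a constant $C_2\ge1$, depending only on the model, such that for all
$\Theta\in\Rc(2b)$ and all $T,n,N$ with $\ell^3h\le1/C_2$,
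\begin{equation}\label{eq:bias}
|\E\Jc(\Theta)-J(\Theta)|\le C_2\ell\Big(\ell^3h+\frac1N+e^{-T/(C_2\ell)}\Big).
\end{equation}
If $X_0$ is sub-Gaussian, then also $\|\Jc(\Theta)\|_{\psi_1}\le C_2\ell$.
\end{Proposition}

We use two inequalities for independent real random variables
$\varphi_1,\dots,\varphi_k$. In both, $c\in(0,1]$ is an absolute constant. If the
$\varphi_i$ are centered, then by \cite[Proposition 2.6.1]{Ver}
\begin{equation}\label{eq:hoeff}
\Big\|\sum_i\varphi_i\Big\|_{\psi_2}^2\le\frac1c\sum_i\|\varphi_i\|_{\psi_2}^2 .
\end{equation}
If $\|\varphi_i\|_{\psi_1}\le\chi$ for all $i$, then
$\|\varphi_i-\E\varphi_i\|_{\psi_1}\le2\chi$, and Bernstein's inequality
\cite[Corollary 2.8.3]{Ver} gives, for $t>0$,
\begin{equation}\label{eq:bern}
\P\Big(\Big|\frac1k\sum_i(\varphi_i-\E\varphi_i)\Big|\ge t\Big)
\le2\exp\Big(-ck\min\Big\{\frac t\chi,\frac{t^2}{\chi^2}\Big\}\Big).
\end{equation}

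\subsection{Proof of Theorem \ref{thm:main}}

Fix $\Theta\in\Rc(b)$. The constants $C$ below do not depend on $C_*$, which we take
large enough for each step. Since $|\bU_i|=\sqrt2\,r\le1/(C_1\ell)$, the segment
from $\Theta$ to $\Theta+\bU_i$ lies in $\Rc(2b)$. Also $s\ge C_*\ge C_2$, so by
\eqref{eq:param} each of the three terms in the parentheses of \eqref{eq:bias} is at
most $1/s$. In particular, Proposition \ref{prop:sim} applies to $\Jc_i$
conditionally on $\bU_i$.

\smallskip
\noindent\emph{Step 1 (bias).} By symmetry, $\E\bU_1=0$ and
$\E[(g:\bU_1)\bU_1]=\frac{r^2}{md}\,g$ for every $g\in H$. Therefore
\[
\E G(\Theta)-\nabla J(\Theta)=\frac{md}{r^2}\,
\E\Big[\big(\E[\Jc_1\,|\,\bU_1]-J(\Theta)-\nabla J(\Theta):\bU_1\big)\,\bU_1\Big].
\]
By \eqref{eq:bias} at $\Theta+\bU_1$, Taylor's formula and Proposition
\ref{prop:land}(iii), the scalar factor inside the expectation is
$O(\ell/s+\ell^3r^2)$. Hence
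\[
|\E G(\Theta)-\nabla J(\Theta)|\le C\Big(\frac{\ell}{rs}+\ell^3r\Big)
\le\frac{2C\eta}{C_*}\le\frac\eta2 .
\]

\smallskip
\noindent\emph{Step 2 (fluctuation).} Suppose that $X_0$ is sub-Gaussian. The bound
$\E\exp(|\Jc_i|/(C_2\ell))\le2$ holds conditionally on $\bU_i$, hence also
unconditionally. So each of the $2md$ coordinates of $G_i$ has $\psi_1$ norm at most
$\chi:=mdC_2\ell/r=mdC_2s\eta/C_*$. Take $t=\eta/(2\sqrt{2md})$. For $C_*$ large we
have $t/\chi\ge1/(cs)$. Then \eqref{eq:bern} and a union bound over the coordinates
give
\begin{equation}\label{eq:fluct}
\P\big(|G(\Theta)-\E G(\Theta)|>\eta/2\big)\le4md\,e^{-\tilde N/s^2}\le\delta .
\end{equation}

Suppose now that $X_0$ is only square integrable. The cost \eqref{eq:Jpop} is a
polynomial of degree two in the inputs, with coefficients bounded on the bounded set
$\Rc(2b)$. Thus, for fixed $b,r,T,n,N$, we have $|G_i|\le\Upsilon_i$, where
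$\Upsilon_i$ is an integrable function of the inputs of run $i$ that does not depend
on $\Theta$. Splitting $G_i$ according to whether $\Upsilon_i\le x$, we get
\[
\E|G(\Theta)-\E G(\Theta)|\le x\tilde N^{-1/2}
+2\,\E[\Upsilon_1\mathbf 1_{\{\Upsilon_1>x\}}].
\]
Choose $x$, and then $\tilde N$, so large that this is at most $\delta\eta/2$. By
Markov's inequality, the probability in \eqref{eq:fluct} is again at most $\delta$.

\smallskip
\noindent\emph{Step 3 (iteration).} We have shown that
$\P(|G(\Theta)-\nabla J(\Theta)|>\eta)\le\delta$ for every $\Theta\in\Rc(b)$. Call an
iteration \emph{bad} if its gradient error exceeds $\eta$. Until the first bad
iteration, Proposition \ref{prop:step} keeps the iterates in $\Rc(b)$ and gives
$f(\Theta_{[j+1]})\le\max\{qf(\Theta_{[j]}),\varepsilon\}$. Conditioning on the past
shows that a given iteration is the first bad one with probability at most $\delta$.
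So, with probability at least $1-k\delta$, none of the first $k$ iterations is bad.
On this event, $f(\Theta_{[k]})\le\max\{q^kf(\Theta_{[0]}),\varepsilon\}$ by
induction. \qed

\subsection{Error analysis of the simulator: proof of Proposition \ref{prop:sim}}
\label{app:sim}

Fix $\Theta\in\Rc(2b)$. Note that $h\le1$, and that $|K_\Theta|+|F_\Theta|\le C\ell$
by Proposition \ref{prop:land}(i).

\smallskip
\noindent\emph{Step 1 (the population as a linear system).} Let
$S_l=(Y_l^1,\mu_l)\in\R^{2d}$, and set
\[
v_l=e^{-\beta t_l}\E[S_l\trans K_\Theta S_l],\qquad
c_l=e^{-\beta t_l}\E[S_l\trans Q_\Theta S_l],\qquad
\omega=h\sum_{l<n}e^{-\beta t_l}.
\]
Comparison with $\int_0^Te^{-\beta t}\d t$ shows that both $\omega$ and
$e^{-\beta h}\omega$ equal $1/\beta+O(h+e^{-\beta T})$. By \eqref{eq:entropy},
\begin{equation}\label{eq:split}
\Jc(\Theta)=\Jc^+-\Jc^-+\beta\upsilon\omega,\qquad
\Jc^-=\frac{\lambda h}{2N}\sum_j\sum_{l<n}e^{-\beta t_l}|\xi_l^j|^2,
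\end{equation}
where $\Jc^+$ collects the first three terms of \eqref{eq:Jpop}. The agents are
exchangeable, $\sum_jY_l^j=0$, and $\xi_l^j$ is independent of $(Y_l^j,\mu_l)$. So
the cross terms of $(\alpha_l^j)\trans R\alpha_l^j$ contribute nothing to the mean,
and
\begin{equation}\label{eq:means}
\E\Jc^+=h\sum_{l<n}c_l+\frac{\lambda m\omega}2,\qquad
\E\Jc^-=\frac{\lambda m\omega}2 .
\end{equation}

The individual noises
$u_l^j=\sqrt h\,\gamma w_l^j+h\sqrt{\lambda/2}\,DR^{-1/2}\xi_l^j$ are centered and
i.i.d. Their covariance is $h\Xi$, where
$\Xi=\gamma\gamma\trans+\frac{\lambda h}2DR^{-1}D\trans$. With
$\bar u_l=\frac1N\sum_ju_l^j$, the dynamics \eqref{eq:sim} give
\begin{equation}\label{eq:S}
S_{l+1}=(I+hF_\Theta)S_l+\big(u_l^1-\bar u_l,\ \bar u_l+\sqrt h\,\gamma_0w_l^0\big).
\end{equation}
For any $N$ i.i.d.\ vectors $u^j$ with covariance $P$, the pair
$(u^1-\bar u,\bar u)$ has covariance $\diag\big((1-\frac1N)P,\frac1NP\big)$. Apply
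this to the $u_l^j$ and to the $X_0^j$. We find that the last term of \eqref{eq:S},
which is centered and independent of $S_l$, has covariance $h\tilde\Gamma$, and that
$\E[S_0S_0\trans]=\tilde\Pi$, where
\[
\tilde\Gamma=\Gamma+O(h+1/N),\qquad \tilde\Pi=\Pi+O(1/N).
\]

\smallskip
\noindent\emph{Step 2 (the recursion).} Consider
$\Psi(t)=e^{-\beta t}(I+tF_\Theta)\trans K_\Theta(I+tF_\Theta)$. We have
$\Psi(0)=K_\Theta$ and $|\Psi''|\le C\ell^3$ on $[0,1]$, while \eqref{eq:lyap} says
that $\Psi'(0)=-Q_\Theta$. So $\Psi(h)=K_\Theta-hQ_\Theta+O(\ell^3h^2)$. Since
$Q_\Theta\ge\bQ>0$, the remainder lies between $\pm C\ell^3h^2Q_\Theta$. Computing
$v_{l+1}$ from \eqref{eq:S}, we obtain
\begin{equation}\label{eq:key}
v_{l+1}=v_l-h(1+e_l)\,c_l+h\,e^{-\beta t_{l+1}}K_\Theta:\tilde\Gamma,
\qquad |e_l|\le C\ell^3h\le\tfrac12 ,
\end{equation}
where the last inequality holds for $C_2$ large.

\smallskip
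\noindent\emph{Step 3 (the mean).} Since $K_\Theta\le C\ell Q_\Theta$, we have
$c_l/2\ge av_l$ with $a=1/(C\ell)$, and we may assume $a\le\beta/2$. Then
\eqref{eq:key} gives $v_{l+1}\le e^{-ah}v_l+C\ell he^{-\beta t_{l+1}}$. Multiplying
by $e^{at_{l+1}}$ and summing, we get
\[
e^{aT}v_n\le v_0+C\ell h\sum_{l\ge1}e^{-\beta lh/2}\le C\ell .
\]
Now sum \eqref{eq:key} itself over $l<n$, and recall that
$\check J(\Theta)=K_\Theta:(\Pi+\Gamma/\beta)$:
\[
h\sum_{l<n}(1+e_l)\,c_l
=K_\Theta:\big(\tilde\Pi+e^{-\beta h}\omega\,\tilde\Gamma\big)-v_n
=\check J(\Theta)+O\Big(\ell\Big(h+\frac1N+e^{-aT}\Big)\Big).
\]
As $1+e_l\ge\frac12$ and $c_l\ge0$, this shows first that $h\sum_lc_l\le C\ell$.
Deleting the $e_l$ therefore changes the left side by $O(\ell^4h)$. By
\eqref{eq:split} and \eqref{eq:means},
$\E\Jc(\Theta)=h\sum_lc_l+\upsilon+O(h+e^{-aT})$, and \eqref{eq:bias} follows. We
have also obtained $\E\Jc^\pm\le C\ell$.

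\smallskip
\noindent\emph{Step 4 (the tails).} Let $X_0$ be sub-Gaussian. As functions of
$u\in\R^d$, the $\psi_2$ norm and the $L^2$ norm of $u\cdot(X_0-\E X_0)$ are
seminorms with the same kernel. So the first is at most $C$ times the second. The
same holds for standard Gaussian vectors. Any linear form $\varphi$ in the inputs
can be written $\E\varphi+\sum_i\varphi_i$, with one independent centered term for
each input vector. By \eqref{eq:hoeff},
\[
\|\varphi^2\|_{\psi_1}=\|\varphi\|_{\psi_2}^2
\le C\Big((\E\varphi)^2+\sum_i\E\varphi_i^2\Big)=C\,\E\varphi^2 .
\]
States and actions are linear in the inputs, so $\Jc^+$ and $\Jc^-$ are finite sums
of such squares $\varphi^2$. The triangle inequality gives
\[
\|\Jc^\pm\|_{\psi_1}\le C\,\E\Jc^\pm\le C\ell ,
\]
and \eqref{eq:split} yields $\|\Jc(\Theta)\|_{\psi_1}\le C\ell$. \qed

\begin{thebibliography}{99}

\bibitem{BHYZ} E.~Bayraktar, M.~Hernandez, Q.~Yan and Y.~Zhu.
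Policy gradient for continuous-time mean-field control.
arXiv:2605.20718, 2026.

\bibitem{BMM} J.~Bu, A.~Mesbahi and M.~Mesbahi.
Policy gradient-based algorithms for continuous-time linear quadratic control.
arXiv:2006.09178, 2020.

\bibitem{CL} R.~Carmona and M.~Lauri\`ere.
\emph{Mean Field Reinforcement Learning: Theory and Algorithms for Mean Field
Control}. arXiv:2607.01525, 2026.

\bibitem{CLT} R.~Carmona, M.~Lauri\`ere and Z.~Tan.
Linear-quadratic mean-field reinforcement learning: convergence of policy gradient
methods. arXiv:1910.04295, 2019.

\bibitem{FP} I.~Fatkhullin and B.~Polyak.
Optimizing static linear feedback: gradient method.
\emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2004.09875.

\bibitem{FGKM} M.~Fazel, R.~Ge, S.~Kakade and M.~Mesbahi.
Global convergence of policy gradient methods for the linear quadratic regulator.
In \emph{International Conference on Machine Learning}, 2018.

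\bibitem{FPS} N.~Frikha, H.~Pham and X.~Song.
Full error analysis of policy gradient learning algorithms for exploratory linear
quadratic mean-field control problem in continuous time with common noise.
arXiv:2408.02489, 2024.

\bibitem{HXY} B.~Hambly, R.~Xu and H.~Yang.
Policy gradient methods for the noisy linear quadratic regulator over a finite
horizon. \emph{SIAM J. Control Optim.}, 59, 2021.

\bibitem{JOZ} Y.~Jia, D.~Ouyang and Y.~Zhang.
Accuracy of discretely sampled stochastic policies in continuous-time reinforcement
learning. arXiv:2503.09981, 2025.

\bibitem{Kle} D.~Kleinman.
On an iterative technique for Riccati equation computations.
\emph{IEEE Trans. Automat. Control}, 13, 1968.

\bibitem{LX} Y.~Li and C.~Xie.
(Cheap) stochastic policy gradient converges with high probability for linear
quadratic regulator. arXiv:2609.19712, 2026.

\bibitem{MST} J.~Mattingly, A.~Stuart and M.~Tretyakov.
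Convergence of numerical time-averaging and stationary measures via Poisson
equations. \emph{SIAM J. Numer. Anal.}, 48, 2010.

\bibitem{MZSJ} H.~Mohammadi, A.~Zare, M.~Soltanolkotabi and M.~Jovanovi\'c.
Convergence and sample complexity of gradient methods for the model-free linear
quadratic regulator problem.
\emph{IEEE Trans. Automat. Control}, 67, 2022. arXiv:1912.11899.

\bibitem{NS} Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
\emph{Found. Comput. Math.}, 17, 2017.

\bibitem{TT} D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential
equations. \emph{Stochastic Anal. Appl.}, 8, 1990.

\bibitem{Ver} R.~Vershynin.
\emph{High-Dimensional Probability}. First edition, Cambridge University Press, 2018.

\bibitem{WHYW} W.~Wang, J.~Han, Z.~Yang and Z.~Wang.
Global convergence of policy gradient for linear-quadratic mean-field control/game in
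continuous time. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{Zaj} K.~Zajkowski.
Bounds on tail probabilities for quadratic forms in dependent sub-gaussian random
variables. \emph{Statist. Probab. Lett.}, 167, 2020.

\end{thebibliography}
\end{document}
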